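# Exact Worst-Case Stability Thresholds for Proportional-Fair Sharing Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station serves $N$ queues over a time varying channel by proportional-fair sharing (PFS). The algorithm is known to be optimal when all backlogs are infinite, and to be unstable for some feasible arrival rates when they are not. We find the exact fraction of the capacity region on which it is always stable. The worst case is taken over all bounded stationary ergodic channels and all arrival processes that have long term rates. The discounting and regularization parameters are small, and data enter the queues in sufficiently large files, which a bounded staging buffer can always arrange.

For the usual algorithm, in which the average throughput of an idle user decays, the fraction is $2/(1+N)$. If the average is frozen while the queue is empty, as Kushner and Whiting proposed, it is $2/(1+\sqrt N)$. No scheduler that shares equally among statistically identical backlogged users can guarantee more than $2/(1+\lfloor\sqrt N\rfloor)$, even if it sees the queue lengths. Thus frozen PFS has the best guarantee of any such scheduler when $N$ is a square, and asymptotically the best in general. If the logarithmic utility is replaced by a power utility, the fraction is $1/N$. Finally, for many independent users with a fixed law of positive bounded rates, the guarantee of PFS tends to that of a scheduler which ignores the channel.

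## 1 Introduction: The Algorithm with Finite Backlogs

A base station holds one queue for each of $N\ge2$ users. Time is slotted, and slot $n$ ends at time $n$. In slot $n$ the channel offers a finite list $\mathcal R_n$ of rate vectors in $[0,\bar r]^N$, one of which is to be used. For a *single transmitter* the list is $\{r_{i,n}e_i,\ i\le N\}$, where $r_{i,n}$ is the rate of user $i$ and $e_i$ is the $i$th unit vector. General lists cover multiple antennas and frequencies.

Let $Q_{i,n}$ be the content of queue $i$ at time $n$, let $J_{i,n}$ be the indicator that it is positive, and let $\theta_{i,n}$ be the user's discounted throughput. Fix a small $d>0$. At time $n$, PFS selects

$$x\in\arg\max_{x\in\mathcal R_{n+1}}\sum_i\frac{J_{i,n}x_i}{d+\theta_{i,n}}\tag{1.1}$$

and allocates $s_{i,n+1}=J_{i,n}x_i$ to user $i$. Ties may be resolved in any way that does not use the future. If $a_{i,n}$ units of data arrive at time $n$, then

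$$Q_{i,n+1}=(Q_{i,n}-s_{i,n+1})^++a_{i,n+1},\qquad Q_{i,0}=0.\tag{1.2}$$

For a small $\epsilon\in(0,1)$ and any initial value in $[0,\bar r]^N$, the throughputs evolve by

$$\theta_{i,n+1}=\theta_{i,n}+\epsilon K_{i,n}\,[s_{i,n+1}-\theta_{i,n}].\tag{1.3}$$

There are two natural choices of $K_{i,n}$. The *decaying rule* uses $K_{i,n}=1$, which is the usual exponential average [14]. The *frozen rule* uses $K_{i,n}=J_{i,n}$, and is the update of Kushner and Whiting [8, (6.2)]. The two coincide when no queue is ever empty.

**Earlier work.** With infinite backlogs and small $\epsilon$, the throughputs approach the maximizer of $\sum_i\log(d+\theta_i)$ [1, 8, 13]. Kushner and Whiting regarded the infinite backlog assumption as a weakness of the theory, and took up random arrivals in [8, Section 6]. Their result concerns the averages $\theta_n$, and does not say which arrival rates are carried. Andrews [2] showed by example that several versions of PFS can be unstable for feasible rates.

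The whole capacity region can be stabilized by rules that use the queue lengths [11], or by static rules designed for known arrival rates [12]. Proportional fairness is also maximally stable in flow level models, where every file counts as a separate user [4, 10]. There, a growing backlog gains weight in the scheduler. In (1.1) it does not. Stability conditions for a fixed number of coupled queues are given in [5], in terms of stationary laws of subsystems. We know of no earlier determination of the fraction of capacity that (1.1)–(1.3) guarantees.

We show that this fraction is

$$\rho_*=\frac{2}{1+\sqrt N}\ \text{ for the frozen rule},\qquad\rho_*=\frac{2}{1+N}\ \text{ for the decaying rule},\tag{1.4}$$

in the regime of small $d$, small $\epsilon$ and large files that is made precise in Section 2. So the treatment of idle users changes the order of magnitude of the guarantee. The loss that remains under the frozen rule is essentially forced by fairness itself.

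**An interpretation of the square root.** The following argument is only heuristic. Let the arrival rates be $\lambda=\rho z$, where some static schedule provides the rates $z$. Suppose that queue $i$ is busy a fraction $\pi_i$ of the time, and that its frozen average settles at $\theta_i=\lambda_i/\pi_i$. Comparing (1.1) with the static schedule gives $\sum_i\lambda_i/\theta_i\ge\sum_i\pi_iz_i/\theta_i$, that is,

$$\sum_i\pi_i^2\le\rho\sum_i\pi_i .$$

Thus $\pi$ lies in the ball with center $(\rho/2,\dots,\rho/2)$ and radius $\rho\sqrt N/2$. No $\pi_i$ can reach one unless $\rho\ge2/(1+\sqrt N)$. A related optimization gives the factor $(2\sqrt N-1)/N$ in the static price of fairness of Bertsimas, Farias and Trichakis [3], which concerns total utility and involves no queues.

This argument assumes that the averages settle, and it does not exclude oscillations of growing size in which the queues empty in turn. Our proof uses no convergence of $\theta_n$. It rests on a pathwise inequality over one busy period, which shows that the largest normalized backlog contracts.

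Section 2 contains the assumptions and the main theorems. Stability is proved in Section 3, and the converse results in Section 4. Section 5 treats other utilities and a fixed fading law.

## 2 Assumptions and Stability Theorems

**Definitions.** Inequalities between vectors are componentwise. Write

$$A_i(m,n)=\sum_{l=m+1}^na_{i,l},\qquad S_i(m,n)=\sum_{l=m+1}^ns_{i,l},\qquad M=N-1 .$$

**A2.1.** *The sequence $\{\mathcal R_n\}$ is stationary and ergodic, and $\mu_i=E\max_{x\in\mathcal R_1}x_i>0$ for each $i$.*

**A2.2.** *There are constants $\lambda_i$ such that $A_i(0,n)/n\to\lambda_i$ w.p.1. Each $a_{i,n}$ is either zero or at least $b$.*

A nonzero arrival is called a *file*. The *capacity region* $\Lambda$ is the set of $x\ge0$ such that $x\le Ey(\mathcal R_1)$ for some measurable map $y$ that selects a point in the convex hull of the list. It is convex and bounded. The *load* of the traffic is $\inf\{\rho:\lambda\in\rho\Lambda\}$. The system is *stable* if $Q_n/n\to0$ w.p.1.

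A rule *carries load* $\rho$ on a given channel if, for every sufficiently small $d$, there are $b$ and $\epsilon_0>0$ such that the system is stable for all $\epsilon\le\epsilon_0$ and all traffic that satisfies (A2.2) with load at most $\rho$. The supremum of such $\rho$ is the rule's *threshold* on that channel. The infimum of the thresholds over all $N$-user channels satisfying (A2.1) is the *worst-case threshold*.

**Comments on the assumptions.** Condition (A2.1) permits any dependence among the users and requires no mixing rate. It includes a deterministic cycle with a uniform random phase. The arrivals may depend on each other, on the channel and on the queues.

Some condition on the file size is needed. If every user receives a tiny amount of data in every slot, then no queue is ever empty. On a channel with constant unit rates, user 1 then gets about $1/N$ of the slots however little the others need. Any traffic can be made to satisfy the size condition by holding each user's data until at least $b$ units have accumulated. This leaves the rates unchanged, and keeps fewer than $b$ units per user outside the queues.

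**Theorem 2.1.** *Assume (A2.1). Each of the two rules carries every load $\rho<\rho_*$, with $\rho_*$ given by (1.4). For the same parameters and loads, if each sequence $\{a_{i,n},n\ge1\}$ is stationary and ergodic, then $\{Q_n\}$ is tight. If the channel is i.i.d. in time, and each arrival sequence is i.i.d. with a finite exponential moment, then $\sup_nEe^{c|Q_n|}<\infty$ for some $c>0$.*

**Theorem 2.2.** *Fix either rule and let $\rho>\rho_*$. There is a cyclic single transmitter channel with the following property. For every $b$ there is periodic traffic, satisfying (A2.2) with load at most $\rho$, such that $\liminf_nQ_{1,n}/n>0$ for all $d>0$ and all sufficiently small $\epsilon$. Hence the worst-case threshold equals $\rho_*$ for every $N\ge2$.*

**Optimality among fair schedulers.** Consider a single transmitter whose rates are i.i.d. over users and slots. A *scheduler* is any method of giving each slot to at most one nonempty queue. It may use the queue lengths, the statistics and even the future. Let $\Delta_{ij}(m,T)$ be the maximum of $|S_i(m,n)-S_j(m,n)|$ over those $n\in[m,m+T]$ for which both queues are nonempty at times $m,\dots,n-1$. The scheduler is *$\delta$-fair* if there is $T_0$ such that

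$$E\Delta_{ij}(m,T)\le\delta T\tag{2.1}$$

for all $T\ge T_0$, all $m,i,j$, and all deterministic arrival sequences. This is a weak, long term form of the fairness measure used in fair queueing [7].

**Theorem 2.3.** *On such a channel, both PFS rules are $\delta$-fair whenever $\bar r\sqrt\epsilon<\delta$. Conversely, let $N\ge4$ and $\rho>2/(1+\lfloor\sqrt N\rfloor)$. There are a two-point law for the rates and a $\delta>0$ such that, for every $b$, every $\delta$-fair scheduler is unstable for some periodic traffic satisfying (A2.2) with load at most $\rho$.*

For square $N$, this bound is exactly the guarantee of the frozen rule. The ratio of the two tends to one as $N\to\infty$.

## 3 The Busy Period Inequality: Proof of Theorem 2.1

Set $\beta=\rho_*^2/4$ for the frozen rule and $\beta=1/(N+3)$ for the decaying rule. Put $\kappa=M\beta$. For the frozen rule, (1.4) gives

$$M\rho_*^2/4=1-\rho_*.\tag{3.1}$$

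Hence $\kappa<1$ in both cases. When a user $k$ is singled out, write $\beta_k=1$ and $\beta_i=\beta$ for $i\ne k$.

The first lemma is elementary and contains the sharp constants. In its application, $\sigma_i$ will be a normalized service rate and $v_i$ a normalized value of $d+\theta_i$. The right side of (3.3) will then nearly telescope.

**Lemma 3.1.** *Fix either rule and a user $k$. There are smooth functions $f_i:(0,\infty)\to(-\infty,1]$ with the following property. Let $v_i>0$, $\sigma_i\ge0$ and $J_i\in\{0,1\}$, with $J_k=1$, and with $\sigma_i=0$ whenever $J_i=0$. Let $K_i=J_i$ for the frozen rule and $K_i=1$ for the decaying rule. If*

$$\sum_iJ_i(\sigma_i-1)/v_i\ge0,\tag{3.2}$$

*then*

$$\sum_i\beta_i(\sigma_i-\rho_*)\ge\sum_iK_if_i(v_i)(\sigma_i-v_i).\tag{3.3}$$

**Proof.** Write $\rho$ for $\rho_*$.

*The frozen rule.* Rewrite (3.2) as

$$\sum_iJ_i(\sigma_i-v_i)/v_i+\sum_iJ_i(1-1/v_i)\ge0 .$$

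The concave function $1-1/v$ lies below its tangents at $2$ and at $\rho$. So $1-1/v_i\le v_i/4$ for $i\ne k$, and $1-1/v_k\le1-2/\rho+v_k/\rho^2$. Multiplying by $\rho^2$, we get

$$\rho^2\sum_iJ_i(\sigma_i-v_i)/v_i+\sum_i\beta_iJ_iv_i\ge\rho(2-\rho).$$

By (3.1), the right side is $\rho\sum_i\beta_i$. Substituting $J_iv_i=\sigma_i-J_i(\sigma_i-v_i)$ gives (3.3) with $f_i(v)=\beta_i-\rho^2/v$.

*The decaying rule.* Put $X=\sum_{i\ne k}\sigma_i$, $Y=\sum_{i\ne k}\sigma_i/v_i$ and $h(v)=(1+\sqrt{\rho/v})^2$. We claim that

$$X+\rho Y\ge(1-\sigma_k)h(v_k).\tag{3.4}$$

This is trivial if $\sigma_k\ge1$. Otherwise (3.2) forces $\sigma_i>1$ for some $i\ne k$, so $X>1$. Since $\sigma_i/X\le J_i$ for $i\ne k$, (3.2) also gives $Y(1-1/X)\ge(1-\sigma_k)/v_k$. With $c=\rho(1-\sigma_k)/v_k$, it follows that

$$X+\rho Y\ge1+c+(X-1)+\frac c{X-1}\ge(1+\sqrt c)^2\ge(\sqrt{1-\sigma_k}+\sqrt c)^2 ,$$

which is (3.4).

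The function

$$F(v)=(1-v)h(v)=(1-v)+2\sqrt\rho\,(v^{-1/2}-v^{1/2})+\rho(v^{-1}-1)$$

is convex. Since $1-\rho=M\rho/2$, we have $F(\rho)=2M\rho$ and $F'(\rho)=-(M+4)=-1/\beta$. Therefore

$$(1-\sigma_k)h(v_k)\ge2M\rho-(v_k-\rho)/\beta-h(v_k)(\sigma_k-v_k).$$

Insert this and $Y=M+\sum_{i\ne k}(\sigma_i-v_i)/v_i$ in (3.4), and multiply by $\beta$. The result is (3.3), with $f_k(v)=1-\beta h(v)$ and $f_i(v)=-\beta\rho/v$ for $i\ne k$. ∎

**A comparison schedule.** Let the load be at most $\rho$, and choose $\rho<\rho_1<\rho_2<\rho_3<\rho_*$. The positive vector $z^0=(\mu_i/N,\ i\le N)$ is in $\Lambda$, so $\lambda+(\rho_2-\rho_1)z^0\in\rho_2\Lambda$. Round each $\lambda_i$ strictly upward to the next multiple of $(\rho_2-\rho_1)\min_jz_j^0$, and call the resulting vector $\rho_3z$. With $(1+\eta)^2=\rho_3/\rho_2$, we have

$$z_i>0\ \text{ for all } i,\qquad\lambda\le\rho_3z,\qquad(1+\eta)^2z\in\Lambda.$$

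Only finitely many $z$ arise as $\lambda$ varies, so it is enough to choose the parameters for a fixed $z$.

Take $y_n=y(\mathcal R_n)$ in the convex hull of $\mathcal R_n$ with $Ey_n\ge(1+\eta)^2z$. A *block* is a set of $L\ge2$ consecutive slots. Call it *poor* if, for some $i$, the sum of $y_{i,n}$ over the block is less than $(1+\eta)Lz_i$. Let $\chi_n$ be the indicator that the block beginning with slot $n$ is poor, and put $\chi(m,n)=\sum_{l=m+1}^n\chi_l$. The sequence $\{\chi_n\}$ is stationary and ergodic. By the ergodic theorem, $E\chi_1\to0$ as $L\to\infty$.

Let $\nu(m,n)$ be the number of times $l$, $m<l<n$, at which the vector $J_l$ differs from $J_{l-1}$. Put $D=\sum_id/z_i$.

**Lemma 3.2.** *Suppose that $(1+\epsilon L\bar r/d)^2\le1+\eta$. Let queue $k$ be nonempty at times $m+1,\dots,n-1$, and put $T=n-m$. Then*

$$\sum_i\beta_i\Big[\frac{S_i(m,n)}{z_i}-\rho_*T\Big]\ge-DT-C\Big[\frac1\epsilon+\epsilon LT+L+L\nu(m,n)+\chi(m,n)\Big],\tag{3.5}$$

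*where $C$ depends only on $N,\bar r,z$ and $d$.*

**Proof.** Cut the slots $m+1,\dots,n$ into consecutive blocks, leaving fewer than $L$ slots at each end. Of the $L$ possible offsets, choose one that gives at most $\chi(m,n)/L$ poor blocks. Call a block *good* if it is not poor and all its slots are assigned with the same vector $J$. The number of slots outside the good blocks is at most

$$U=2L+L\nu(m,n)+\chi(m,n).$$

Consider a good block. Since $L\ge2$, it has $J_k=1$. Let $\theta_i$ be the throughput at its start, let $v_i=(d+\theta_i)/z_i$, and let $Lz_i\sigma_i$ be the total allocation to user $i$ in it. For each of its slots $l+1$, (1.1) gives

$$\sum_i\frac{s_{i,l+1}}{d+\theta_{i,l}}\ge\sum_i\frac{J_iy_{i,l+1}}{d+\theta_{i,l}}.$$

Each denominator is within a factor $1+\epsilon L\bar r/d$ of $d+\theta_i$. Sum over the block and use the fact that it is not poor. This gives (3.2). Since $K_if_i\le1$, Lemma 3.1 yields

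$$\sum_i\beta_i(\sigma_i-\rho_*)\ge-D+\sum_iK_i\phi_i(\theta_i)(z_i\sigma_i-\theta_i),\tag{3.6}$$

where $\phi_i(\theta)=f_i((d+\theta)/z_i)/z_i$ is smooth on $[0,\bar r]$.

Multiply (3.6) by $L$ and sum over the good blocks. The left side becomes that of (3.5), up to $O(U)$. On the right, replace the initial value $\theta_i$ by the current value $\theta_{i,l}$ in each slot, at a total cost $O(\epsilon LT)$. Then restore the omitted slots, at a cost $O(U)$. By (1.3), the $i$th term becomes

$$\sum_{l=m}^{n-1}K_{i,l}\phi_i(\theta_{i,l})(s_{i,l+1}-\theta_{i,l})=\frac1\epsilon\sum_{l=m}^{n-1}\phi_i(\theta_{i,l})(\theta_{i,l+1}-\theta_{i,l})=\frac1\epsilon\int_{\theta_{i,m}}^{\theta_{i,n}}\phi_i(u)\,du+O(\epsilon T).$$

The integral is bounded, and (3.5) follows. ∎

**Proof of Theorem 2.1.** Queue $i$ receives at most $A_i(m,n)/b$ files in $(m,n]$. An arrival is needed each time that it becomes nonempty. An arrival is also needed between any two slots in which its allocation exceeds its content. Hence

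$$\nu(m,n)\le N+\frac2b\sum_iA_i(m,n),\qquad Q_{i,n}\le Q_{i,m}+\Big(1+\frac{\bar r}b\Big)A_i(m,n)-S_i(m,n)+\bar r.\tag{3.7}$$

Define $q_n=\max_iQ_{i,n}/z_i$. Suppose that $q_n>0$ and that $k$ attains the maximum. Let $m<n$ be the last time at which queue $k$ was empty, and put $T=n-m$. Multiply the second inequality of (3.7) by $\beta_i/z_i$, sum over $i$, and apply Lemma 3.2. Since $Q_{k,m}=0$,

$$q_n\le\kappa q_m+\sum_i\beta_i\Big[\frac{A_i(m,n)}{z_i}-\rho_*T\Big]+DT+C_1\Big[\frac1\epsilon+\epsilon LT+L+\frac Lb\sum_iA_i(m,n)+\chi(m,n)\Big],$$

where $C_1$ depends only on $N,\bar r,z,d$.

Put $\gamma=(\rho_*-\rho_3)/5$, and choose the parameters in the following order.

1. Take any $d$ with $D\le\gamma$. This fixes $C_1$.
2. Take $L$ with $C_1E\chi_1\le\gamma$.
3. Take $b$ with $C_1L\sum_iz_i/b\le\gamma$.
4. Take $\epsilon_0$ with $C_1\epsilon_0L\le\gamma$ and $(1+\epsilon_0L\bar r/d)^2\le1+\eta$.

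Define the fluctuation of the inputs by

$$\Xi(m,n)=\sum_i|A_i(m,n)-\lambda_i(n-m)|+|\chi(m,n)-(n-m)E\chi_1|.$$

Since $\sum_i\beta_i(\lambda_i/z_i-\rho_*)\le-5\gamma$, for each $\epsilon\le\epsilon_0$ there is a constant $C_2$ such that

$$q_n\le\kappa q_m-\gamma T+C_2+C_2\Xi(m,n).\tag{3.8}$$

We close this inequality by induction, in the manner of network calculus [6]. Let $\gamma'=(1-\kappa)\gamma$ and

$$V_n=\max_{0\le l\le l'\le n}\,[C_2\Xi(l,l')-\gamma'(n-l)]\ge0.$$

We claim that, on every path and for all $n$,

$$q_n\le(C_2+V_n)/(1-\kappa).\tag{3.9}$$

This is clear if $q_n=0$. Otherwise use (3.8), and assume (3.9) at time $m$. Both $V_m$ and $C_2\Xi(m,n)$ are at most $V_n+\gamma'T$. Therefore

$$q_n\le\frac{\kappa(C_2+V_n)}{1-\kappa}+\kappa\gamma T-\gamma T+C_2+V_n+\gamma'T=\frac{C_2+V_n}{1-\kappa},$$

which proves the claim.

By (A2.2) and the ergodic theorem, $\Xi(0,n)=o(n)$ w.p.1. Since $\Xi(l,l')\le\Xi(0,l)+\Xi(0,l')$, we have $V_n=o(n)$. This proves stability.

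For the remaining assertions, the inequality $\Xi(l,l')\le\Xi(l,n)+\Xi(l',n)$ gives

$$V_n\le\max_{0\le l\le n}\,[2C_2\Xi(l,n)-\gamma'(n-l)].$$

This is at most a constant times a sum of $N+1$ variables of the form $\max_{l\le n}\big[\,|\xi_{l+1}+\dots+\xi_n|-c(n-l)\big]$, where $c>0$ and $\{\xi_j\}$ is one of the centered input sequences. If $\{\xi_j\}$ is stationary and ergodic, extend it to negative times and take the maximum over all $l\le n$, as in [9]. The result is finite w.p.1, and its law does not depend on $n$. This gives tightness.

In the i.i.d. case, Chernoff's bound and a sum over $l$ give these maxima exponential tails, uniformly in $n$. For $\{\chi_j\}$, first split the sequence into its $L$ residue classes, each of which is i.i.d. ∎

## 4 Instability: Proofs of Theorems 2.2 and 2.3

The next lemma bounds the service of user 1. It uses only (1.3), and so holds for any method of assigning the slots. Divide time into *periods* of $P$ slots. Write $\theta^j=\theta_{1,jP}$ and $S^j=S_1(jP,jP+P)$. In the examples that use the lemma, the arrivals begin at time $P$.

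**Lemma 4.1.** *Let $c,\eta>0$. Call period $j$ exceptional if $\theta^j>c$ and $S^j>cP$. If the exceptional periods have upper density at most $\omega$, then*

$$\limsup_nS_1(0,n)/n\le c+\eta+\omega\bar r+\epsilon P\bar r(1+\bar r/\eta).$$

**Proof.** Let $g$ equal one on $[0,c]$, equal zero on $[c+\eta,\infty)$, and be linear in between. The throughput changes by at most $\epsilon P\bar r$ during a period. So (1.3) gives

$$S^j\le P(\theta^j+\epsilon P\bar r)+(\theta^{j+1}-\theta^j)/\epsilon .$$

Comparison with the integral of $g$ gives $\sum_{j<t}g(\theta^j)(\theta^{j+1}-\theta^j)\le\bar r+t(\epsilon P\bar r)^2/\eta$. Hence

$$\sum_{j<t}g(\theta^j)S^j\le(c+\eta)P\sum_{j<t}g(\theta^j)+tP\cdot\epsilon P\bar r(1+\bar r/\eta)+\bar r/\epsilon .$$

In a period that is not exceptional, $(1-g(\theta^j))S^j\le(1-g(\theta^j))cP$. In any period, $S^j\le\bar rP$. Add these bounds, divide by $tP$, and let $t\to\infty$. ∎

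**Proof of Theorem 2.2.** The other users will take turns occupying slots that user 1 needs, although slots useless to user 1 would suffice for them.

*The construction.* The channel repeats a cycle of $\ell=q+M$ slots, of which $q$ are *shared*. User 1 has rate 1 in every shared slot. Each user $i\ge2$ has rate 1 in a set of $p$ shared slots, called its *piece*, and rate $p$ in one *private* slot of its own. All other rates are zero. The vector $z$ with $z_1=q/\ell$ and $z_i=p/\ell$, $i\ge2$, is in $\Lambda$.

A period has $P=H\ell$ slots. In each period, user $i\ge2$ has a fixed *window* of $\pi H\ell$ consecutive slots, where $\pi H$ is an integer. The parameters are chosen as follows.

- *Frozen rule.* Let $B=\lceil\sqrt N\rceil$, so that $B<2/\rho_*$. Choose a rational $\pi=p/q$ with $\rho_*/2<\pi<\min\{\rho/2,1/B\}$. There is room for $B$ disjoint pieces and $B$ disjoint windows. Since $B^2>M$, the users $i\ge2$ can be given distinct pairs (piece, window).
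- *Decaying rule.* Take $p=q=1$. Choose a rational $\pi$ with $\rho_*/2<\pi<\min\{\rho/2,1/N\}$, and give the users disjoint windows.

In both cases $\pi<1/2$, and by (3.1) and (1.4),

$$1-M\pi p/q<\rho_*<2\pi.\tag{4.1}$$

Say that user $i$ *claims* the slots that lie in both its piece and its window. Each user claims $p\pi H$ slots per period, and no slot is claimed twice.

User $i\ge2$ receives a file of size $2p\pi H$ at the start of each of its windows, so $\lambda_i=2\pi z_i$. User 1 receives a file of size $\rho z_1P$ at the start of each period. The load is at most $\rho$, and all files exceed $b$ if $H$ is large. Put $c_0=2\pi z_1$ and $\eta=(\rho z_1-c_0)/6$.

*The users $i\ge2$.* The rates of user $i$ add up to $2p$ over any $\ell$ consecutive slots. Its file cannot be finished before it has used every slot of the window in which its rate is positive. So its queue is nonempty at every slot that it claims.

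While its queue is nonempty, the user wins its private slots. Hence each file is cleared within $2\pi H\ell<P$ slots. Each file thus forms its own busy period, which lasts at least $(\pi H-1)\ell$ slots and has total allocation at most $2p\pi H+p$.

Let $w$ be the number of slots with $K_i=1$ between two successive arrivals. For the frozen rule, $w\ge(\pi H-1)\ell$ and $c_0=2p/\ell$. For the decaying rule, $w=H\ell$ and $c_0=2\pi/\ell$. In either case, if $H$ is large, the allocation between the two arrivals is at most $(c_0+\eta)w$. Fix such an $H$. The throughputs $\theta,\theta'$ of user $i$ at the two arrivals then satisfy

$$\theta'\le(1-\epsilon)^w\theta+\epsilon w(c_0+\eta).$$

As $\epsilon\to0$, $\epsilon w/[1-(1-\epsilon)^w]\to1$ uniformly in $1\le w\le P$. The throughput moves by at most $\epsilon P\bar r$ between arrivals. So for small $\epsilon$ we have $\theta_{i,n}<c_0+2\eta$ for all large $n$.

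*User 1.* Let $c=c_0+3\eta$ and $\epsilon P\bar r<\eta$. If $j$ is large and $\theta^j>c$, then user 1 has a strictly larger throughput than every other user throughout period $j$. It therefore loses every claimed slot. By (4.1),

$$S^j\le qH-Mp\pi H<2\pi qH=c_0P.$$

Only finitely many periods are exceptional. For small $\epsilon$, Lemma 4.1 bounds the long term service rate of user 1 by $c_0+5\eta$. Its arrival rate is $c_0+6\eta$. ∎

**Note on finite buffers.** The proof does not use the content of queue 1, and the other queues never hold more than one file. So with finite buffers, as in [8], user 1 loses a fixed fraction of its data in this example however large the buffers are made.

**Proof of Theorem 2.3.** *PFS is fair.* Put $e_l=\theta_{i,l}-\theta_{j,l}$. Let $I_l$ be the indicator that both queues are nonempty at times $m,\dots,l$. When $I_l=1$,

$$e_{l+1}=(1-\epsilon)e_l+\epsilon(s_{i,l+1}-s_{j,l+1}).\tag{4.2}$$

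Suppose also that $e_l>0$, and that user $i$ wins slot $l+1$ with a positive rate. If the rates of $i$ and $j$ in that slot were interchanged, user $j$ would be the unique winner, at the same rate. The interchange preserves the law of the rates. The same reasoning applies when $e_l<0$. Hence $I_le_l(s_{i,l+1}-s_{j,l+1})$ has nonpositive conditional mean given the past.

Squaring (4.2) gives $EI_{l+1}e_{l+1}^2\le(1-\epsilon)^2EI_le_l^2+\epsilon^2\bar r^2$, and so

$$EI_l|e_l|\le\bar r\,[(1-\epsilon)^{l-m}+\sqrt\epsilon\,].$$

Summing (4.2) gives $\Delta_{ij}(m,T)\le\sum_{l=m}^{m+T-1}I_l|e_l|+2\bar r/\epsilon$. Thus $E\Delta_{ij}(m,T)\le\bar r(\sqrt\epsilon\,T+3/\epsilon)$, which implies (2.1).

*The converse.* Now let $B=\lfloor\sqrt N\rfloor$. Choose $p\in(0,1/B)$ and $\eta>0$ such that

$$\frac{2+3\eta B}{(B+1)(1-p)^N}\le\rho.\tag{4.3}$$

Let each rate take the peak value $\bar r=1/(Bp)$ with probability $p$, and the value 1 otherwise. The expected maximum of $B$ rates is at most 2. One possible schedule serves user $i$ when it alone is at its peak, and serves user 1 when nobody is. Hence

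$$(1-p)^N\,(1+1/B,\ 1/B,\ \dots,\ 1/B)\in\Lambda.\tag{4.4}$$

Put $\delta=\eta^2/(4\bar rB^2)$ and take any $\delta$-fair scheduler. Split the users $2,\dots,B^2$ into $B+1$ groups of size $B-1$. Any remaining users get no data. At the times $T,2T,\dots$, give a file of size $(2/B+3\eta)T$ to user 1 and to each member of one group, taking the groups in rotation. Then $\lambda_1=2/B+3\eta$, and $\lambda_i\le\lambda_1/(B+1)$ for $i\ge2$. By (4.3) and (4.4), the load is at most $\rho$.

Fix an arrival time $m$, and let $G$ be the set of $B$ users that receive a file then. Let $\Gamma=\sum_{l=m+1}^{m+T}\max_{i\in G}r_{i,l}$. Consider the event that

$$\Gamma\le(2+B\eta)T\quad\text{and}\quad\Delta_{ij}(m,T)\le\eta T\ \text{ for all }i,j\in G.\tag{4.5}$$

By the law of large numbers and (2.1), it fails with probability at most $B^2\delta/\eta+o(1)$ as $T\to\infty$, uniformly in $m$. Fix $T\ge T_0$ so large that this is at most $\eta/(2\bar r)$ and the files exceed $b$.

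Let $\tau$ be the first time after $m$ at which a queue in $G$ is empty, or $m+T$ if that is earlier. The allocations $S_i(m,\tau)$, $i\in G$, add up to at most $\Gamma$. On (4.5) they differ by at most $\eta T$, so each is at most $(2/B+2\eta)T$. This is less than one file, and so $\tau=m+T$. Consequently

$$ES_1(m,m+T)\le(2/B+2\eta)T+\eta T/2=\lambda_1T-\eta T/2.$$

Thus $\liminf_nEQ_{1,n}/n\ge\eta/2$. Since $Q_{1,n}/n$ is bounded, it cannot tend to zero w.p.1. ∎

## 5 Extensions

Both extensions use the fact that rules of the type (1.1) do at least as well as time sharing.

**Lemma 5.1.** *Assume (A2.1). Replace $1/(d+\theta_{i,n})$ in (1.1) by $W(\theta_{i,n})$, where $W$ is positive and continuous on $[0,\bar r]$, and use either form of (1.3). For each $\rho<1$ there are $b$ and $\epsilon_0>0$ such that the system is stable whenever $\epsilon\le\epsilon_0$, (A2.2) holds, and $\sum_i\lambda_i/\mu_i\le\rho$.*

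**Proof.** Choose $\eta>0$ with $(1-\eta)^3>\rho$. Now call a block poor if, for some $i$, the sum of $\max_{x\in\mathcal R_l}x_i$ over it is less than $(1-\eta)L\mu_i$. Define $\chi$, $\Xi$ and good blocks accordingly. For small $\epsilon L$, the weights in a block stay within a factor $1/(1-\eta)$ of their initial values $W_i$.

In a good block with $J\ne0$, let $k$ maximize $W_i\mu_i$ among the nonempty queues. Compare (1.1) with the choice that is best for user $k$ in every slot. The total allocations $S_i$ in the block satisfy

$$W_k\mu_k\sum_iS_i/\mu_i\ge\sum_iW_iS_i\ge(1-\eta)^3LW_k\mu_k .$$

Let $m\le n$ be the last time at which all queues were empty. Choose the blocks as in Lemma 3.2 and use (3.7). This gives

$$\sum_i\frac{Q_{i,n}}{\mu_i}\le\sum_i\frac{A_i(m,n)}{\mu_i}-(1-\eta)^3(n-m)+C\Big[L+\frac Lb\sum_iA_i(m,n)+\chi(m,n)\Big],$$

with $C$ independent of $L$ and $b$. For large $L$, and then large $b$, the right side is at most a constant times $1+\Xi(m,n)$. This is $o(n)$ w.p.1. ∎

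### 5.1 Other Utilities

A power utility leads to the weight $W(\theta)=(d+\theta)^{-\alpha}$; see [8, Section 5.1] for $0<\alpha<1$. With infinite backlogs, the convergence theory does not single out the logarithmic case $\alpha=1$. With queues, it is the best member of the family.

**Theorem 5.1.** *Let $\alpha>0$, $\alpha\ne1$. With the weight $(d+\theta)^{-\alpha}$ and either form of (1.3), the worst-case threshold is $1/N$.*

**Proof.** Every $x\in\Lambda$ has $\sum_ix_i/\mu_i\le N$. By Lemma 5.1, all loads below $1/N$ are carried.

Let $\rho>1/N$, and choose $v\ge1$ with $(1+1/v)/N\le\rho$. Use a cycle with one shared slot and $M$ private slots, periods of $P=HN$ slots, and $M$ disjoint windows of $H$ slots each, where $N$ divides $H$. User 1 has rate 1 in the shared slot. Each other user has rate $h$ there and rate $vh$ in its private slot. All other rates are zero. The vector with $z_1=1/N$ and $z_i=vh/N$, $i\ge2$, is in $\Lambda$.

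Give user $i\ge2$ a file of size $(1+v)hH/N$ at the start of its window. Give user 1 a file of size $\rho z_1P$ in each period. The load is at most $\rho$, and the files are large if $H$ is. As before, queue $i$ is nonempty at every shared slot of its window.

For large $n$ we have $\theta_{i,n}\le(v+1)h$ for $i\ge2$. If $d\le h$, the weighted rate of user $i$ in a shared slot is then at least $h^{1-\alpha}(v+2)^{-\alpha}$. Let $c=z_1/N$. Since $\alpha\ne1$, we can choose $h$ so that this exceeds $(c/2)^{-\alpha}$.

If $\epsilon$ is small, $j$ is large and $\theta^j>c$, then user 1 loses all shared slots in the $M$ windows of period $j$. So $S^j\le H/N=cP$. By Lemma 4.1, its long term service rate is below $\rho z_1$ for all small $\epsilon$. ∎

### 5.2 A Fixed Fading Law and Many Users

The channels of Section 4 were built for each $N$. Now fix a law $F$ on $(0,\bar r]$, where $\bar r$ is the top of its support, and let $\mu$ be its mean. For each $N$, take a stationary mixing single transmitter channel whose $N$ rates in any one slot are independent with law $F$. The Rayleigh model of [8], with the rates capped at $\bar r$, is an example.

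Time sharing that ignores the channel has total rate $\mu$. The best possible total rate is $G(N)=E\max_{i\le N}r_{i,1}$, which tends to $\bar r$. In the limit, PFS guarantees none of this gain.

**Theorem 5.2.** *For either PFS rule, the threshold on this channel is at least $\mu/G(N)$, and it tends to $\mu/\bar r$ as $N\to\infty$.*

**Proof.** The lower bound follows from Lemma 5.1, since $\sum_ix_i\le G(N)$ on $\Lambda$.

For the upper bound, scale so that $\bar r=1$, and let $0<c<1$. Choose a rational $\zeta\in(0,c^2/4]$, and then $x\in(0,1)$ with $F(x)\le\zeta$. Let $N$ be so large that $\zeta M\ge8/(\zeta^2xc)$.

Divide each period of $P=Mw$ slots into $M$ windows of length $w$, one owned by each user $i\ge2$. That user receives $(\mu+\zeta)w$ units at the start of its window and $\zeta w$ units at the start of the period. User 1 receives $4cP$ units at the start of the period. The vectors $\mu e_1$ and $(G(M)/M)\sum_{i\ge2}e_i$ are in $\Lambda$, so the load is at most

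$$4c/\mu+(\mu+2\zeta)/G(M).\tag{5.1}$$

Call a window *fast* if its owner's rates in it add up to at least $(\mu+\zeta)w$. Choose $w$ so that all files exceed $b$, $\zeta^2P$ is an integer, and each window is fast with probability at most $\zeta$. Let $d\le xc/8$ and $\epsilon P\le xc/8$. Call user $i\ge2$ *high* in period $j$ if $\theta_{i,jP}>xc/4$.

We first show that few users are high. In the first $\zeta^2P$ slots of a period, at most $\zeta M$ users can be allocated $\zeta w$ units. The other users $i\ge2$ have nonempty queues throughout these slots. Each high user among them contributes at least $\zeta^2Pxc/8$ to the sum of $K_{i,l}\theta_{i,l}$ over the period. But by (1.3),

$$\sum_{l<n}\sum_iK_{i,l}\theta_{i,l}\le\sum_iS_i(0,n)+N/\epsilon\le n+N/\epsilon .$$

So the upper limit of the average number of high users per period is at most $\zeta M+8/(\zeta^2xc)\le2\zeta M$.

Now suppose that $\theta^j>c$. Then the weighted rate of user 1 is at most $2/c$ throughout period $j$. Consider a window of this period that is not fast and whose owner $i$ is not high. The owner's queue is nonempty throughout it, and $d+\theta_{i,l}\le xc/2$. Hence user 1 loses every slot of that window in which the owner's rate exceeds $x$.

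Therefore $S^jI_{\{\theta^j>c\}}$ is at most the number of slots in period $j$ that belong to a high user's window, belong to a fast window, or have an owner's rate of at most $x$. Since the channel is mixing, the ergodic theorem applies along the periods. The long term averages of these three counts are at most $2\zeta P$, $\zeta P$ and $\zeta P$, w.p.1. The exceptional periods thus have upper density at most $4\zeta/c\le c$.

By Lemma 4.1 with $\eta=c$, user 1 is served at long term rate at most $3c+\epsilon P(1+1/c)$. For small $\epsilon$ this is less than its arrival rate $4c$. So the threshold is at most (5.1). Let $N\to\infty$ and then $c\to0$. ∎
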